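\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\out}{\operatorname{out}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A Sharp Threshold for Balanced Clustering\\ by the Ratio of Cut Weight to Edge Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster in a weighted graph can be evaluated by dividing the total weight of its outgoing edges by the weight of its lightest internal cut. Balanced clustering asks for a partition into $k$ clusters whose worst ratio is as small as possible. Caraballo, D\'iaz-B\'a\~nez and Kroher solved the version in which every cut is represented by its heaviest edge. We determine exactly where the version with total weights stops being tractable. For a fixed rational $\theta$, and with $k$ part of the input, deciding whether all ratios can be kept at most $\theta$ takes polynomial time if $\theta<3/\sqrt2\approx2.1213$, and is NP-complete if $\theta>3/\sqrt2$. Our algorithm returns an optimal $k$-clustering whenever the optimum is at most $3/\sqrt2$, also under limits on the load of each cluster. It rests on a structural theorem: in any connected graph, the intersection graph of all clusters of ratio at most $3/\sqrt2$ has a tree decomposition in which no bag contains four pairwise disjoint clusters.
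\end{abstract}

\section{Introduction}
Most ways of partitioning a graph into many clusters lead to NP-hard problems. Yet one expects the task to be easy when each cluster is held together more strongly than it is attached to the rest of the data. Caraballo, D\'iaz-B\'a\~nez and Kroher \cite{CDK} turned this expectation into an objective. They divide the weight of the heaviest edge leaving a cluster by that of the lightest edge in its maximum spanning tree, and they minimize the largest of these ratios. Every cluster is thus judged at its own scale, so tight and loose clusters can appear in the same solution. Their optimum never exceeds $1$. This confines the search to one spanning tree, where dynamic programming applies.

Their measure depends on only two edges per cluster. In the applications that motivate it, however, weights add up. In a \textbf{sensor network}, the communication of a group with the outside is the total traffic on its outgoing links, and its capacity to share information internally is limited by its lightest cut. In \textbf{cooperative robotics}, each group must moreover respect limits on its workload. We therefore study the ratio between the total outgoing weight of a cluster and its internal edge connectivity. For this ratio the optimum can exceed $1$, and good clusters can overlap one another in cyclic patterns.

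We prove that the complexity of the problem changes at a single irrational value,
\[
\theta^*=\frac{3}{\sqrt2}=2.1213\ldots
\]
If the optimum is at most $\theta^*$, an optimal clustering can be computed in polynomial time for any number of clusters. More generally, among the clusterings whose ratios are all at most $\theta^*$, one can minimize the sum or the maximum of any efficiently computable cluster cost. If only an upper bound on the number of clusters is prescribed, the optimum is always at most $2$, so that version is solved on every connected graph. In the other direction, deciding whether a $k$-clustering of value at most $\theta$ exists is NP-complete for every rational $\theta>\theta^*$. The exponent of our algorithm is an absolute constant, but a large one: the result classifies the problem and is not meant as a practical method.

The threshold comes from letting each cluster choose its scale. A cluster that overlaps $A$ places at least its own connectivity on the boundary of $A$. So, in a family of edge-disjoint clusters of ratio at most $\theta$, the connectivities form a positive vector $x$ with $Mx\le\theta x$, where $M$ is the adjacency matrix of the overlaps. Hence $M$ has spectral radius at most $\theta$. The spectral radii of long subdivisions of cubic graphs tend to $3/\sqrt2$, and such graphs can encode hard problems. Our main task is to show that nothing hard appears earlier, although clusters may share edges and contain one another.

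\subsection{Related work}
Edge connectivity has served as a measure of cohesion since Matula \cite{Matula}; see also \cite{HS}. Comparisons of inner and outer cuts go back to Luccio and Sami \cite{LS}. Clusters of ratio below $1$ are pairwise nested or disjoint, so this range is handled by dynamic programming on a tree. We know of no earlier exact polynomial algorithm beyond this range when $k$ is part of the input. Minimizing the total or the largest outgoing weight is polynomial for fixed $k$ \cite{GH,CC}, and partitions into highly connected parts have been computed by integer programming \cite{SKJ}. Conditions on inner and outer conductance or on eigenvalues yield approximate recovery \cite{KVV,Sinop,KK} or certificates of optimality \cite{BDS}. In metric clustering, perturbation resilience has a sharp threshold at $2$ for $k$-center \cite{BHW}. There, as in \cite{CDK}, the optimal clusters are subtrees of one spanning tree \cite{AMM}.

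The constant $3/\sqrt2$ is known in spectral graph theory from the work of Hoffman and Smith on subdivisions \cite{HSm}, and of Woo and Neumaier on graphs with spectral radius at most this value \cite{WN}. Those results suggested our threshold, although our proofs do not use them. Tree decompositions whose bags have small independence number are due to Yolov \cite{Yolov} and to Dallard, Milani\v{c} and \v{S}torgel \cite{DMS2}. The latter authors showed that graphs with no $K_{2,3}$ induced minor have such decompositions \cite{DMS3}. We prove that the intersection graph of the good clusters is such a graph, and then follow their argument. Our reduction builds on Poljak's observation that subdividing edges keeps the independent set problem hard \cite{Poljak}.

\section{Problem statement}
Let $G=(V,E,w)$ be a connected undirected graph with $n\ge2$ nodes and positive rational weights. A \emph{cluster} is a nonempty set $C\subseteq V$. An edge \emph{leaves} $C$ if exactly one of its ends is in $C$, and it is \emph{inside} $C$ if both are. Let $\out(C)$ be the total weight of the edges that leave $C$. For $|C|\ge2$, the \emph{connectivity} $\kappa(C)$ is the minimum, over all bipartitions of $C$ into nonempty sets, of the total weight of the edges between the two sets. The value of $C$ is
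\[
\varPhi(C)=\frac{\out(C)}{\kappa(C)},
\]
with $\varPhi(C)=\infty$ if $\kappa(C)=0$. For a single node we let $\kappa(\{v\})$ be the largest weighted degree in $G$. Singletons then have value at most $1$, as in \cite{CDK}, and we use no other property of this convention.

To see the relation with \cite{CDK}, replace each weight by its $p$-th power. If $|C|\ge2$, then $\varPhi(C)^{1/p}$ tends, as $p\to\infty$, to the heaviest outgoing weight divided by the lightest weight in a maximum spanning tree of $C$.

A \emph{$k$-clustering} $\cC$ is a partition of $V$ into $k$ clusters, and its value is $\Phi(\cC)=\max_{C\in\cC}\varPhi(C)$. Let $\mathcal P(k,G)$ be the set of $k$-clusterings. When the number of clusters is given, the problem is
\begin{equation}\label{p1}
\min\{\,\Phi(\cC)\mid \cC\in\mathcal P(k,G)\,\}.
\end{equation}
When only an upper bound $K\ge2$ is given, it is
\begin{equation}\label{p2}
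\min\{\,\Phi(\cC)\mid \cC\in\mathcal P(k,G),\ 2\le k\le K\,\}.
\end{equation}
Both $k$ and $K$ are part of the input. We call a cluster or a clustering \emph{admissible} if its value is at most $\theta^*=3/\sqrt2$. Our results are the following.

\begin{theorem}\label{thm:alg}
Let $f$ assign to each cluster a cost in $\mathbb Q\cup\{\infty\}$, computable in polynomial time. Given $G$ and $k$, a deterministic polynomial-time algorithm finds, among the admissible $k$-clusterings, one that minimizes $\max_{C\in\cC}f(C)$, or reports that none has finite cost. The same holds for $\sum_{C\in\cC}f(C)$. In particular, with $f=\varPhi$, the algorithm either solves Problem~\eqref{p1} exactly or correctly reports that the optimum exceeds $\theta^*$.
\end{theorem}

\begin{theorem}\label{thm:hard}
For every fixed rational $\theta>\theta^*$, it is NP-complete to decide whether the optimum of Problem~\eqref{p1} is at most $\theta$. If $\theta^*<\theta\le2.15$, this holds for planar graphs of maximum degree $3$ with weights from a fixed finite set, and also for unweighted graphs of bounded degree.
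\end{theorem}

\section{Properties of the admissible clusters}
We begin with a bound that places Problem~\eqref{p2} below the threshold.

\begin{lemma}\label{lem:two}
The two sides of a minimum cut of $G$ form a clustering of value at most $2$.
\end{lemma}
\begin{proof}
Let $A$ be one side and let $\lambda=\out(A)>0$. A singleton has value at most $1$, so let $|A|\ge2$. Suppose that the edges between the parts of a bipartition $\{A_1,A_2\}$ of $A$ have total weight $x$. Then $\lambda+2x=\out(A_1)+\out(A_2)\ge2\lambda$. Hence $\kappa(A)\ge\lambda/2$.
\end{proof}

Two clusters \emph{overlap} if they intersect and neither contains the other.

\begin{lemma}\label{lem:overlap}
If $B$ overlaps $A$, then the edges inside $B$ that leave $A$ have total weight at least $\kappa(B)$. Consequently, if $B_1,\dots,B_j$ are pairwise disjoint and each overlaps $A$, then
\[
\kappa(B_1)+\dots+\kappa(B_j)\le\out(A).
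\]
\end{lemma}
\begin{proof}
These edges are the crossing edges of the bipartition $\{B\cap A,B\setminus A\}$ of $B$. No edge is inside two disjoint clusters.
\end{proof}

The \emph{conflict graph} $\Gamma$ has the admissible clusters as vertices, and two of them are adjacent when they intersect. A \emph{hole} is an induced cycle of $\Gamma$ with at least four vertices. An edge of $\Gamma$ is \emph{cyclic} if it lies on some hole. The ends $A,B$ of a cyclic edge overlap: if $A\subseteq B$, then the other neighbor of $A$ on the hole would also intersect $B$.

\begin{remark}
By Lemma~\ref{lem:overlap}, clusters of value below $1$ never overlap. Summing the lemma around a hole shows that clusters of value below $2$ form no hole. Both facts fail at $2$. In an unweighted cycle, every proper subpath with at least two nodes has value $2$, and no spanning tree contains all of these subpaths.
\end{remark}

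The next two lemmas show that, up to $\theta^*$, holes cannot branch.

\begin{lemma}\label{lem:hole}
If $AB$ is a cyclic edge, then $\kappa(B)>\kappa(A)/\sqrt2$.
\end{lemma}
\begin{proof}
List the clusters of the hole periodically as $C_0=A,\ C_1=B,\ C_2,\dots$, and put $x_i=\kappa(C_i)>0$. The clusters $C_{i-1}$ and $C_{i+1}$ are disjoint and overlap $C_i$, so
\[
x_{i-1}+x_{i+1}\le\theta^*x_i=\Bigl(\sqrt2+\frac1{\sqrt2}\Bigr)x_i .
\]
Thus $x_i\le x_{i-1}/\sqrt2$ implies $x_{i+1}\le x_i/\sqrt2$. If the lemma were false, the periodic sequence $(x_i)$ would be strictly decreasing.
\end{proof}

\begin{lemma}\label{lem:branch}
Neither of the following configurations occurs in $\Gamma$.
\begin{enumerate}[(a)]
\item Cyclic edges $AB_1,AB_2,AB_3$, where $B_1,B_2,B_3$ are pairwise disjoint.
\item Cyclic edges $A_1B_1,A_2B_2,A_3B_3$, where $A_1,A_2,A_3$ pairwise intersect and $B_i\cap A_j=\emptyset$ for $i\ne j$.
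\end{enumerate}
\end{lemma}
\begin{proof}
In (a), Lemmas \ref{lem:overlap} and \ref{lem:hole} give $\out(A)>3\kappa(A)/\sqrt2$, so $A$ is not admissible.

In (b), write $\{i,j,l\}=\{1,2,3\}$. Let $y_i$ be the total weight of the edges that leave $A_i$ and are inside $A_j$ or $A_l$. Consider the three bipartitions of $A_i$ defined by membership in $A_j$, in $A_l$, and in $A_j\cup A_l$. Each has two nonempty parts, because $A_i$ intersects $A_j$ and $A_l$, while the nodes of $A_i\cap B_i$ belong to neither. Altogether we have nine bipartitions, and their crossing weights sum to at least $3\sum_i\kappa(A_i)$.

Take an edge that is inside at least one of $A_1,A_2,A_3$ and leaves exactly $c$ of them. We claim that it crosses at most $2c$ of the nine bipartitions.
\begin{itemize}
\item If it is inside $A_i$ only, it crosses $c$ of the first two bipartitions of $A_i$. It can cross the third only when $c\ge1$.
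\item If it is inside $A_i$ and $A_j$ only, it can cross only the bipartitions of $A_i$ and $A_j$ defined by $A_l$. It does so exactly when $c=1$.
\item If it is inside all three, it crosses none.
\end{itemize}
This edge is counted $c$ times in $y_1+y_2+y_3$. Therefore $2\sum_iy_i\ge3\sum_i\kappa(A_i)$.

No edge inside $B_i$ is inside $A_j$ or $A_l$, so $\out(A_i)\ge y_i+\kappa(B_i)$ by Lemma~\ref{lem:overlap}. Using Lemma~\ref{lem:hole} and $3/2>\sqrt2$, we obtain
\[
\sum_i\out(A_i)>\Bigl(\frac32+\frac1{\sqrt2}\Bigr)\sum_i\kappa(A_i)>\theta^*\sum_i\kappa(A_i).
\]
Hence some $A_i$ is not admissible.
\end{proof}

These local restrictions have a global consequence. The case distinction in its proof is a standard one in the study of induced subgraphs.

\begin{lemma}\label{lem:sep}
Let $\cD_1,\cD_2$ be disjoint sets of vertices of $\Gamma$, each inducing a connected subgraph, with no edge between them. Then there are no three pairwise nonadjacent vertices $S_1,S_2,S_3\notin\cD_1\cup\cD_2$ that each have a neighbor in $\cD_1$ and a neighbor in $\cD_2$.
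\end{lemma}
\begin{proof}
Suppose there are. A \emph{link} is an induced path between two of the $S_i$ whose interior is contained in $\cD_1$ or contained in $\cD_2$. Every pair has a link through each of the two sets, and two such links together form a hole. Hence all edges of all links are cyclic. In particular, we may fix $Z_i\in\cD_2$ so that $S_iZ_i$ is cyclic, for $i=1,2,3$.

Let $P$ be a link from $S_1$ to $S_2$ through $\cD_1$. Take a shortest path from $S_3$ to $P$ within $\cD_1\cup\{S_1,S_2,S_3\}$ and delete its last vertex. This gives an induced path $R$, disjoint from $P$, from $S_3$ to a vertex $W$. Only $W$ has neighbors on $P$; let $X$ and $Y$ be the first and the last of them. If $X\ne S_2$, then $R$ followed by the part of $P$ from $X$ back to $S_1$ is a link. If $Y\ne S_1$, then $R$ followed by the part from $Y$ to $S_2$ is a link. At least one of these cases applies, and both do when $X\ne Y$. So $WX$, $WY$ and all edges of $R$ are cyclic.

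Define three more vertices:
\begin{itemize}
\item $X^-$ is the predecessor of $X$ on $P$, or $Z_1$ if $X=S_1$;
\item $Y^+$ is the successor of $Y$ on $P$, or $Z_2$ if $Y=S_2$;
\item $W^-$ is the predecessor of $W$ on $R$, or $Z_3$ if $W=S_3$.
\end{itemize}
The edges $XX^-$, $YY^+$ and $WW^-$ are cyclic.

The vertex $W^-$ is adjacent to neither $X$ nor $Y$. This is clear if it lies on $R$. Otherwise $W=S_3$, so $X,Y\in\cD_1$, while $W^-\in\cD_2$. Likewise, $X^-$ is not adjacent to $W$. This is clear if it lies on $P$. Otherwise $X=S_1$, so $W\in\cD_1$, while $X^-\in\cD_2$. By symmetry, $Y^+$ is not adjacent to $W$.

Finally, in the sequence $Z_1,P,Z_2$, vertices two positions apart are distinct and nonadjacent. Indeed, $P$ is induced and its interior is a nonempty subset of $\cD_1$. There are now three cases.
\begin{itemize}
\item If $X=Y$, then $X$ with $X^-,Y^+,W$ is configuration (a) of Lemma~\ref{lem:branch}.
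\item If $X$ and $Y$ are distinct and nonadjacent, then $W$ with $X,Y,W^-$ is configuration (a).
\item If $X$ and $Y$ are adjacent, then $X,Y,W$ with $X^-,Y^+,W^-$ is configuration (b).
\end{itemize}
Each case is a contradiction.
\end{proof}

A \emph{tree decomposition} of $\Gamma$ is a tree $T$ with a \emph{bag} $\Omega_t$ of vertices of $\Gamma$ at each $t\in T$. The bags containing a given vertex must form a nonempty subtree, and adjacent vertices must share a bag. The following tree takes over the role that the maximum spanning tree has in \cite{CDK}.

\begin{theorem}\label{thm:tree}
Let $\Gamma$ have $N$ vertices. It has a tree decomposition with at most $N$ bags, none of which contains four pairwise disjoint clusters. Given $\Gamma$, this decomposition can be computed in $O(N^3)$ time.
\end{theorem}
\begin{proof}
We argue as in \cite{DMS3}. Compute an inclusion-minimal chordal supergraph of $\Gamma$ in $O(N^3)$ time \cite{RTL}, and arrange its at most $N$ maximal cliques in a clique tree. This is a tree decomposition of $\Gamma$. By Bouchitt\'e and Todinca \cite{BT}, every bag $\Omega$ obtained in this way has two properties.
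\begin{enumerate}[(i)]
\item Any two nonadjacent vertices of $\Omega$ have neighbors in a common component of $\Gamma-\Omega$.
\item The neighborhood $\mathcal S$ of any component of $\Gamma-\Omega$ is a minimal separator. That is, $\Gamma-\mathcal S$ has two components in each of which every vertex of $\mathcal S$ has a neighbor.
\end{enumerate}
Suppose that $A,B,S_2,S_3\in\Omega$ are pairwise nonadjacent. By (ii) and Lemma~\ref{lem:sep}, each component of $\Gamma-\Omega$ is adjacent to at most two of these four vertices. By (i), each pair $X,Y$ of them therefore has its own component $\cD_{XY}$, adjacent to $X$ and $Y$ but not to the other two.

Take an induced path from $A$ to $B$ with interior in $\cD_{AB}$. Let $S_1$ be its second vertex, and let $\mathcal R$ consist of the vertices after $S_1$, including $B$. Then the sets
\[
\cD_1=\{A\}\cup\cD_{AS_2}\cup\cD_{AS_3},\qquad \cD_2=\mathcal R\cup\cD_{BS_2}\cup\cD_{BS_3}
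\]
and the vertices $S_1,S_2,S_3$ contradict Lemma~\ref{lem:sep}.
\end{proof}

\section{The algorithm}
To use Theorem~\ref{thm:tree}, we must first construct $\Gamma$.

\begin{lemma}\label{lem:list}
There are $N=O(n^5)$ admissible clusters, and they can be listed in polynomial time.
\end{lemma}
\begin{proof}
Starting from $V$, recursively split each set $M$ with $|M|\ge2$ along a minimum cut of $G[M]$. This produces $2n-1$ sets. Let $C$ be admissible with $|C|\ge2$, and let $M$ be the smallest of these sets that contains $C$. The cut chosen for $M$ splits $C$, so $0<\kappa(C)\le\kappa(M)$. Hence either $C=M$, or $C$ is a side of a cut of $G[M]$ of weight at most $\out(C)\le\theta^*\kappa(M)$.

For fixed $\alpha$, a connected graph has $O(n^{\lfloor2\alpha\rfloor})$ cuts of weight at most $\alpha$ times the minimum \cite{Karger}. Here $\lfloor2\theta^*\rfloor=4$. Moreover, cuts can be generated in order of weight with polynomial delay \cite{VY}. We list these candidates for each $M$ with $\kappa(M)>0$, evaluate each with one minimum cut computation, and add the singletons.
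\end{proof}

A \emph{packing} is a set $\cA$ of pairwise disjoint admissible clusters. Put $\size(\cA)=\sum_{C\in\cA}|C|$. The admissible $k$-clusterings are exactly the packings with $k$ members and size $n$. Let $\oplus$ denote either the sum or the maximum, and let $\cost(\cA)=\bigoplus_{C\in\cA}f(C)$. The empty packing has cost $0$ or $-\infty$, respectively.

Take the tree $T$ of Theorem~\ref{thm:tree} and root it at an additional vertex with an empty bag. We only consider subtrees $R$ that consist of a root $t$, some children of $t$, and all descendants of those children. Let $\cU(R)$ be the set of clusters that occur in a bag of $R$ but not in $\Omega_t$.

\begin{notation}
For a packing $I\subseteq\Omega_t$ and integers $l,s$, let $O_R(I,l,s)$ be the minimum cost of a set $\cA\subseteq\cU(R)$ such that $\cA\cup I$ is a packing, $|\cA|=l$ and $\size(\cA)=s$. If there is no such set, the value is $\infty$.
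\end{notation}

When $R=\{t\}$, only $\cA=\emptyset$ is possible, so the table is immediate. The other tables are built with two operations, which correspond to the two operations of \cite{CDK}.

\subsection{Lift: adding the parent of the root}
Let $R$ consist of $t$ and all its descendants, let $p$ be the parent of $t$, and let $\overline R=R\cup\{p\}$.

\begin{claim}
We have
\[
O_{\overline R}(I,l,s)=\min_J\ \Bigl\{\cost(J\setminus\Omega_p)\oplus O_R\bigl(J,\ l-|J\setminus\Omega_p|,\ s-\size(J\setminus\Omega_p)\bigr)\Bigr\},
\]
where $J$ ranges over the packings in $\Omega_t$ with $J\cap\Omega_p=I\cap\Omega_t$.
\end{claim}
\begin{proof}
The set $\cU(\overline R)$ is the disjoint union of $\cU(R)$ and $\Omega_t\setminus\Omega_p$. A set $\cA$ that is feasible on the left gives the candidate $J=(\cA\cup I)\cap\Omega_t$, together with the feasible set $\cA\cap\cU(R)$, on the right.

Conversely, let $\cA'$ be feasible for $R$ and $J$, and put $\cA=\cA'\cup(J\setminus\Omega_p)$. A cluster of $\cA$ occurs only in bags of $R$. If it intersected a cluster of $I$, the latter would occur in a bag of $R$, and hence in $I\cap\Omega_t\subseteq J$. This is impossible, since $\cA'\cup J$ is a packing. So $\cA$ is feasible on the left.
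\end{proof}

\subsection{Join: merging two subtrees with the same root}
Let $R$ and $R'$ have the same root and no other vertex in common.

\begin{claim}
We have $O_{R\cup R'}(I,l,s)=\min_{l',s'}\bigl\{O_R(I,l',s')\oplus O_{R'}(I,l-l',s-s')\bigr\}$.
\end{claim}
\begin{proof}
The sets $\cU(R)$ and $\cU(R')$ partition $\cU(R\cup R')$. A cluster from the first and a cluster from the second share no bag, so they are disjoint. The two parts of a packing can therefore be chosen independently.
\end{proof}

\subsection{Complexity of the algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Process $T$ from the leaves to the root, with one Lift and one Join per edge. The optimal cost is $O_T(\emptyset,k,n)$, and the minimizing choices give a clustering that attains it.

By Theorem~\ref{thm:tree}, each bag contains $O(N^3)$ packings. Only $0\le l,s\le n$ matter, so each table has $O(N^3n^2)$ entries. A Lift is a single pass over the tables once the packings $J$ are grouped by $J\cap\Omega_p$. A Join takes $O(N^3n^4)$ operations. The dynamic program thus uses $O(N^4n^4)$ arithmetic operations on numbers of polynomial length. By Lemma~\ref{lem:list}, the whole algorithm is polynomial.
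\end{proof}

Lemma~\ref{lem:two} shows that the optimal solutions of Problem~\eqref{p2} are admissible. Trying each $k\le K$ gives the following.

\begin{corollary}
Problem~\eqref{p2} can be solved exactly in polynomial time on every connected graph.
\end{corollary}

Load limits are imposed by setting $f(C)=\infty$ for the clusters that violate them. Several classical objectives are also sums of cluster costs, so Theorem~\ref{thm:alg} has one more consequence.

\begin{corollary}
Minimum $k$-cut, normalized $k$-cut and minimum-cut partitioning into $k$ equal parts, with $k$ part of the input, can be solved exactly in polynomial time on every connected instance that has an admissible optimal solution.
\end{corollary}

\section{Hardness above the threshold}
We now prove Theorem~\ref{thm:hard}. A clustering can be evaluated with minimum cut computations, so the problem is in NP. We reduce from the following NP-complete problem \cite{Uehara}: given a simple $3$-connected cubic planar graph $Q$ with $q$ vertices and an integer $1\le s\le q$, does $Q$ have an independent set of size $s$? Small instances can be solved directly, so we may assume that $q$ exceeds any constant depending on $\theta$.

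\subsection{The construction for $\theta^*<\theta\le2.15$}
Define $a_0=a_1=1$ and $a_{i+1}=\theta a_i-a_{i-1}$. The quotients $\rho_i=a_{i+1}/a_i$ satisfy $\rho_0=1$ and $\rho_i=\theta-1/\rho_{i-1}$. As long as $1\le\rho_{i-1}\le\sqrt2$, we have
\[
\rho_i-\rho_{i-1}=\theta-\Bigl(\rho_{i-1}+\frac1{\rho_{i-1}}\Bigr)\ge\theta-\theta^*>0 .
\]
Since $3/\theta<\sqrt2$, there is a first index $L$ with $\rho_L\ge3/\theta$. This is where we need $\theta>\theta^*$. Put $b=3a_L/\theta$.

From $2.12<\theta\le2.15$ we get
\[
1.12<\rho_1\le1.15,\qquad 1.22<\rho_2<1.29,\qquad 1.3<\rho_3<1.38,\qquad 3/\theta>1.39 .
\]
Hence $L\ge4$ and $a_L\ge a_4>1.77$. In summary,
\begin{equation}\label{eq:weights}
1=a_1<a_2<\dots<a_L<b\le a_{L+1},\qquad b>2,\qquad a_{i+1}<\frac3\theta\,a_i\quad(i<L).
\end{equation}

For each edge $e=xy$ of $Q$, create a path $P_e$ with $2L+1$ nodes and edge weights
\[
a_L,\ \dots,\ a_2,\ a_1,\ a_1,\ a_2,\ \dots,\ a_L .
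\]
Assign one end of $P_e$ to $x$ and the other to $y$. For each vertex $x$ of $Q$, join the three ends assigned to $x$ by a triangle with edges of weight $b/2$. The resulting graph $G$ is connected and planar, has maximum degree $3$, and uses weights that depend only on $\theta$.

The node sets of the triangles and of the path edges are called \emph{pieces}. A triangle has connectivity $b$, and a path edge has connectivity equal to its weight. Each node lies in exactly two pieces, and each edge is inside exactly one. A cluster $C$ \emph{splits} a piece if it contains some but not all of its nodes. Then $\out(C)$ is the sum of $\kappa(X)$ over the pieces $X$ that $C$ splits.

Every piece has value at most $\theta$. A triangle has outgoing weight $3a_L=\theta b$. A path edge of weight $a_i$, with $i<L$, has outgoing weight $a_{i-1}+a_{i+1}=\theta a_i$. An end edge of a path has outgoing weight $a_{L-1}+b\le\theta a_L$. The next lemma shows that there are essentially no other such clusters.

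\begin{lemma}\label{lem:classify}
If $|C|\ge2$ and $\varPhi(C)\le\theta$, then $C$ is a piece, or $V\setminus C$ is contained in one path $P_e$.
\end{lemma}
\begin{proof}
Note that $G[C]$ is connected. We first show that every split piece $X$ satisfies
\begin{equation}\label{eq:split}
\kappa(C)\le\frac3\theta\,\kappa(X).
\end{equation}
If $X$ is a triangle with two nodes in $C$, isolating one of them gives $\kappa(C)\le b/2+a_L<1.22\,b$, so \eqref{eq:split} is strict. Otherwise $X\cap C=\{u\}$. Let $Y$ be the other piece containing $u$. Isolating $u$ and using \eqref{eq:weights} gives $\kappa(C)\le\kappa(Y)\le(3/\theta)\kappa(X)$. Equality holds throughout only if $Y$ is a triangle contained in $C$ and $\kappa(C)=b$.

\emph{Case 1: at least three pieces are split.} Since $\out(C)\le\theta\kappa(C)$, equality holds in \eqref{eq:split} for all of them. Thus $\kappa(C)=b$, and every split piece is an end edge of a path, attached to a triangle contained in $C$. Let $Y$ be one such triangle. Each of the three paths at $Y$ either leaves $C$ at its first edge or lies entirely in $C$, and at least one leaves. If all three leave, then $C=Y$. Otherwise, deleting an edge of weight $1$ from each of the remaining one or two paths disconnects $G[C]$. This gives $\kappa(C)\le2<b$, a contradiction.

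\emph{Case 2: at most two pieces are split.} Color each triangle according to whether a majority of its nodes is in $C$. Suppose that $P_e$ joins triangles of different colors. Then an edge of $P_e$ is split, or an end of $P_e$ is the minority node of a split triangle. Each split piece accounts in this way for at most one $e$. As $Q$ is $3$-edge-connected, all triangles have the same color.

Let $M$ be the one of $C$ and $V\setminus C$ that has at most one node in each triangle. Every split piece has exactly one node in $M$. Every maximal subpath of some $P_e$ contained in $M$ meets two split pieces. So $M$ is empty or a single subpath. If $M=V\setminus C$, we are done.

It remains to exclude that $C$ is a subpath with at least two edges. Let $X$ be its lightest edge, of weight $a_i$. Then $i<L$ and $\kappa(C)=a_i$. On each side where $C$ extends beyond $X$, the piece split by $C$ has strictly larger connectivity than the piece next to $X$, by \eqref{eq:weights}. Hence $\out(C)>\out(X)=\theta a_i$, a contradiction.
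\end{proof}

Set $k=q+3qL/2-s$.

\begin{lemma}\label{lem:count}
If $Q$ has an independent set of size $s$, then $V$ can be partitioned into exactly $k$ singletons and pieces. Conversely, a partition into at most $k$ singletons and pieces yields such an independent set.
\end{lemma}
\begin{proof}
Fix the set $J$ of vertices of $Q$ whose triangles are not used as clusters, and let $e(J)$ be the number of edges of $Q$ inside $J$. After the used triangles are removed, $P_e$ retains $2L+1$ nodes if both ends of $e$ are in $J$, and $2L$ or $2L-1$ nodes otherwise. The least number of edges and singletons that partition these nodes is $L+1$ in the first case and $L$ in the second. For this $J$, the minimum number of clusters is therefore
\[
q+\frac{3qL}{2}-\bigl(|J|-e(J)\bigr).
\]
An independent set $J$ of size $s$ gives exactly $k$. Conversely, if $|J|-e(J)\ge s$, then deleting one end of each edge inside $J$ leaves an independent set of size at least $s$.
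\end{proof}

A clustering with a cluster whose complement lies in one $P_e$ has at most $2L+2<k$ members. By Lemmas \ref{lem:classify} and \ref{lem:count}, $G$ has a $k$-clustering of value at most $\theta$ if and only if $Q$ has an independent set of size $s$. This proves the planar case of Theorem~\ref{thm:hard}.

\subsection{Removing the weights}
Scale the weights of $G$ to integers, and let $D$ be the largest weighted degree. Replace each node by a clique on $3D+1$ nodes, and each edge of weight $x$ by a matching of $x$ edges between the two cliques. The degrees are bounded in terms of $\theta$.

A cut that splits a clique has at least $3D$ edges. Hence unions of two or more cliques keep the values they had in $G$, and a single clique has value at most $1/3$. So every $k$-clustering of $G$ of value at most $\theta$ carries over.

Conversely, take a $k$-clustering of the new graph of value at most $\theta$. A cluster that splits a clique and has a node outside it would have connectivity at most $D$, and thus value at least $3$. Every cluster that splits a clique is therefore contained in it. Merging the clusters within each clique gives a clustering of $G$ with at most $k$ members and value at most $\theta$. For large $q$ we have $k>1+(2L+1)(3D+1)$, so none of its clusters has its complement in one $P_e$. Lemmas \ref{lem:classify} and \ref{lem:count} again give an independent set of size $s$.

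\subsection{The construction for $\theta>2.15$}
Build the weighted graph $G$ for $\theta_0=2.15$. Then $L=4$ and
\[
(a_1,a_2,a_3,a_4)=(1,\ 1.15,\ 1.4725,\ 2.015875).
\]
Put $\eta_0=b/3$ and $\eta_{j+1}=a_{4-j}-\eta_j$ for $0\le j\le3$. Rounded to two decimals, these five numbers are $0.94$, $1.08$, $0.39$, $0.76$ and $0.24$, so all exceed $1/5$. Give the mass $\eta(u)=\eta_j$ to each node $u$ at distance $j$ from the nearer end of its path. Then every piece $X$ has total mass $\eta(X)=\kappa(X)$.

Moreover, $\eta(C)\ge\kappa(C)$ for every connected cluster $C$ with $|C|\ge2$. If $C$ contains no path edge, it lies in a triangle and the inequality is immediate. If it contains an edge $X$ of $P_e$ but not all of $P_e$, then $X$ is a bridge of $G[C]$, and $\kappa(C)\le\kappa(X)=\eta(X)\le\eta(C)$. If it contains all of $P_e$, isolating the middle node gives $\kappa(C)\le2<a_4\le\eta(C)$.

Let $G'$ be obtained by adding a node $h$, joined to each $u\in V$ by an edge of weight $(\theta-\theta_0)\eta(u)$. For a connected cluster $C\subseteq V$ with $|C|\ge2$, the value increases by $(\theta-\theta_0)\eta(C)/\kappa(C)$. This is at least $\theta-\theta_0$, with equality for pieces. Hence all pieces have value at most $\theta$ in $G'$, and any $C\subseteq V$ of value at most $\theta$ in $G'$ has value at most $\theta_0$ in $G$.

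If $Q$ has an independent set of size $s$, adding $\{h\}$ to the partition of Lemma~\ref{lem:count} gives a $(k+1)$-clustering of $G'$ of value at most $\theta$. Conversely, take such a clustering, and let $C$ be the cluster containing $h$. Suppose that $C$ contains another node $u$. Then $\kappa(C)$ is at most the weighted degree of $u$, which is bounded in terms of $\theta$. Each node outside $C$ contributes at least $(\theta-\theta_0)/5$ to $\out(C)$. So $C$ misses only a bounded number of nodes, which is impossible for large $q$. Thus $C=\{h\}$, and the other clusters form a $k$-clustering of $G$ of value at most $\theta_0$. It follows that $Q$ has an independent set of size $s$. This completes the proof of Theorem~\ref{thm:hard}.\qed

\begin{thebibliography}{99}\small
\bibitem{AMM} H.~Angelidakis, K.~Makarychev, and Y.~Makarychev. Algorithms for stable and perturbation-resilient problems. In \emph{Proc. STOC}, 2017.
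\bibitem{BHW} M.-F.~Balcan, N.~Haghtalab, and C.~White. $k$-center clustering under perturbation resilience. In \emph{Proc. ICALP}, 2016.
\bibitem{BDS} M.~Boedihardjo, S.~Deng, and T.~Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627, 2020.
\bibitem{BT} V.~Bouchitt\'e and I.~Todinca. Treewidth and minimum fill-in: grouping the minimal separators. \emph{SIAM J. Comput.}, 31:212--232, 2001.
\bibitem{CDK} L.~E.~Caraballo, J.-M.~D\'iaz-B\'a\~nez, and N.~Kroher. A polynomial algorithm for balanced clustering via graph partitioning. arXiv:1801.03347, 2018.
\bibitem{CC} K.~Chandrasekaran and C.~Chekuri. Min-max partitioning of hypergraphs and symmetric submodular functions. In \emph{Proc. SODA}, 2021.
\bibitem{DMS2} C.~Dallard, M.~Milani\v{c}, and K.~\v{S}torgel. Treewidth versus clique number. II. Tree-independence number. \emph{J. Combin. Theory Ser. B}, 164, 2024.
\bibitem{DMS3} C.~Dallard, M.~Milani\v{c}, and K.~\v{S}torgel. Treewidth versus clique number. III. Tree-independence number of graphs with a forbidden structure. \emph{J. Combin. Theory Ser. B}, 167, 2024.
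\bibitem{GH} O.~Goldschmidt and D.~S.~Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. \emph{Math. Oper. Res.}, 19:24--37, 1994.
\bibitem{HS} E.~Hartuv and R.~Shamir. A clustering algorithm based on graph connectivity. \emph{Inform. Process. Lett.}, 76:175--181, 2000.
\bibitem{HSm} A.~J.~Hoffman and J.~H.~Smith. On the spectral radii of topologically equivalent graphs. In \emph{Recent Advances in Graph Theory}. Academia, Prague, 1975.
\bibitem{KVV} R.~Kannan, S.~Vempala, and A.~Vetta. On clusterings: good, bad and spectral. \emph{J. ACM}, 51:497--515, 2004.
\bibitem{KK} M.~Kapralov and E.~Kochetkova. Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239, 2026.
\bibitem{Karger} D.~R.~Karger. Minimum cuts in near-linear time. \emph{J. ACM}, 47:46--76, 2000.
\bibitem{LS} F.~Luccio and M.~Sami. On the decomposition of networks in minimally interconnected subnetworks. \emph{IEEE Trans. Circuit Theory}, 16:184--188, 1969.
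\bibitem{Matula} D.~W.~Matula. $k$-components, clusters and slicings in graphs. \emph{SIAM J. Appl. Math.}, 22:459--480, 1972.
\bibitem{Poljak} S.~Poljak. A note on stable sets and colorings of graphs. \emph{Comment. Math. Univ. Carolin.}, 15:307--309, 1974.
\bibitem{RTL} D.~J.~Rose, R.~E.~Tarjan, and G.~S.~Lueker. Algorithmic aspects of vertex elimination on graphs. \emph{SIAM J. Comput.}, 5:266--283, 1976.
\bibitem{Sinop} A.~K.~Sinop. How to round subspaces: a new spectral clustering algorithm. In \emph{Proc. SODA}, 2016.
\bibitem{SKJ} R.~Swamy, D.~M.~King, and S.~H.~Jacobson. Highly connected graph partitioning: exact formulation and solution methods. arXiv:2406.08329, 2024.
\bibitem{Uehara} R.~Uehara. NP-complete problems on a 3-connected cubic planar graph and their applications. Technical Report TWCU-M-0004, Tokyo Woman's Christian University, 1996.
\bibitem{VY} V.~V.~Vazirani and M.~Yannakakis. Suboptimal cuts: their enumeration, weight and number. In \emph{Proc. ICALP}, 1992.
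\bibitem{WN} R.~Woo and A.~Neumaier. On graphs whose spectral radius is bounded by $\frac32\sqrt2$. \emph{Graphs Combin.}, 23:713--726, 2007.
\bibitem{Yolov} N.~Yolov. Minor-matching hypertree width. In \emph{Proc. SODA}, 2018.
\end{thebibliography}

\end{document}
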